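# How Small Can the Fiducial Acceptance Rate Be When the Causal Model Is True?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Hannig (2025) propose reading a low acceptance rate of their fiducial sampler as evidence against the identifying assumptions. We ask how low this rate can be when the assumptions hold. For randomized two-arm models defined by excluding latent strata, the answer is governed by one integer, the induced matching number $\nu$ of the model. With finitely many outcomes, the worst-case rate has exact order $h^{-(\nu-1)/2}$, where $h=n_0n_1/(n_0+n_1)$. When $\nu=1$, we obtain a sharp finite-sample chi-square calibration. With arbitrary outcomes, the rate is at worst polynomially small if $\nu$ is finite, and it can equal its exponentially small minimum otherwise. The results hold uniformly over finite populations. They start from an exact representation of the acceptance rate as a randomization probability. Instrumental variable and mediation models serve as examples.

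**keywords:** Acceptance Sampler, Fiducial Inference, Induced Matching, Instrumental Variable, Mediation Analysis, Randomization Inference

## 1 Introduction

Fiducial inference attaches a distribution to an unknown parameter without using a prior. Cui and Hannig (2025) bring this idea to partially identified causal models. Following Lawrence et al. (2024), they draw random Dirichlet lower bounds for the cell probabilities in each arm. They keep a draw only if some latent distribution allowed by the model respects these bounds. The probability $A$ of keeping a draw determines the cost of their algorithm, and it is also their diagnostic for the model.

Using the diagnostic requires knowing how small $A$ can be under a correct model. Their Theorem 3.1 shows that $A$ tends to one at a fixed interior point of the model and to zero at a fixed exterior point. On the boundary it gives $\liminf P(A\le\alpha)\ge\alpha$, and they note that the limit is uniform inside a facet. These statements are pointwise, concern binary variables, and do not bound the worst-case probability of a false alarm from above.

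There is a substantial literature on testing such assumptions by other means. It includes likelihood ratio tests (Ramsahai and Lauritzen, 2011), variance-weighted Kolmogorov–Smirnov tests (Kitagawa, 2015), separate $2\times2$ comparisons (Wang et al., 2017), and permutation methods (*Permutation Tests for Compatibility*, 2026). To our knowledge, the finite-sample behavior of $A$ is understood only for a single inequality, where the identity of Altham (1969) makes it Fisher's exact $p$-value.

In this paper, we study the worst-case behavior of $A$ for every randomized two-arm model that excludes latent strata. We make three contributions. First, for a model with $r$ nested inequalities, we show that $-2\log A$ is stochastically at most $\chi^2_{2r}$ at all sample sizes, and that this is sharp. Second, for every model with finitely many outcomes, we find the exact worst-case order of $A$. It is $n^{-1/2}$ for balanced binary instrumental variable (IV) designs, so no fixed cutoff controls false alarms there. Third, for arbitrary outcome spaces, we prove a dichotomy between polynomial and exponential decay. The polynomial exponent is linear in $\nu$ up to logarithmic factors, whatever the number of outcomes or inequalities.

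Our starting point is that $A$ is exactly a randomization probability. This interpretation appears to be new, but the volume formula behind it is due to Ohsugi and Tsuchiya (2020), building on Postnikov (2009) and Oh (2013). The problem then becomes one of counting bases of a matroid. The general entropy bounds of Anari et al. (2021) allow errors exponential in the rank, which is too coarse here. We instead use a staged rounding argument in the spirit of partial coloring (Spencer, 1985).

Section 2 sets up the framework and Section 3 states the main theorems. Sections 4 and 5 treat IV and mediation models, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 A randomization framework for the acceptance rate

### 2.1 Preliminaries

A binary instrument or exposure $C$ divides the units $U=\{1,\dots,n\}$ into arm 0, denoted $I$, and arm 1, denoted $J$. Their sizes are $n_0,n_1\ge1$. Put
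$$\rho=n_1/n,\qquad h=n_0n_1/n .$$
Let $a_u$ and $b_u$ be the responses $(D,Y)$ that unit $u$ would show in arms 0 and 1. We observe $a_i$ for $i\in I$ and $b_j$ for $j\in J$.

A *model* is a nonempty set $\Gamma$ of allowed pairs $(a,b)$, which we call *compatible*. The linear restrictions of Cui and Hannig (2025) set some stratum probabilities to zero. In that case $\Gamma$ consists of the pairs produced by the remaining strata. We allow $\Gamma$ to be infinite.

**Assumption 1.** (Correct model and randomization) The population $\{(a_u,b_u)\}_{u\in U}$ is fixed and contained in $\Gamma$. The set $J$ is uniform among subsets of size $n_1$.

Bounds that are uniform under Assumption 1 also hold in the multinomial sampling model of Cui and Hannig (2025): draw the $n$ pairs independently and condition on them.

The *induced matching number* $\nu$ is the supremum of those $k$ for which there are $(a^1,b^1),\dots,(a^k,b^k)$ satisfying
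$$(a^s,b^t)\in\Gamma\quad\Longleftrightarrow\quad s=t .$$

### 2.2 The acceptance sampler

Independently in each arm, draw a flat Dirichlet vector with one coordinate $V_u^*$ for each unit and one extra coordinate. Accept the draw if some finitely supported distribution on $\Gamma$ has marginals $q_0,q_1$ with
$$q_0(a)\ge\sum_{i\in I:\,a_i=a}V_i^*,\qquad q_1(b)\ge\sum_{j\in J:\,b_j=b}V_j^*\qquad\text{for all }a,b .$$
By Dirichlet aggregation, this is Algorithm 1 of Cui and Hannig (2025) when $D$ and $Y$ are binary. Let $A$ be the acceptance probability given the data. We assume that each observed response occurs in some compatible pair, as it does under Assumption 1. Otherwise $A=0$.

### 2.3 The acceptance rate as a randomization probability

Let $G$ be the bipartite graph joining $i\in I$ to $j\in J$ when $(a_i,b_j)\in\Gamma$. Call a set $J'\subset U$ of size $n_1$ *admissible* if $G$ has a perfect matching between $J'\setminus J$ and $J\setminus J'$. In words, the units that change arms can be paired so that each pair could be one unit observed in both arms.

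**Proposition 2.1.** *For every data set, $A$ equals the probability that a uniformly chosen $J'$ of size $n_1$ is admissible.*

One consequence concerns violations. Suppose that fractions $f_0$ of arm 0 and $f_1$ of arm 1 form two groups with no compatible pair between them. If $f_0+f_1>1$, then
$$A\le\exp\{-h(f_0+f_1-1)^2\}.\tag{1}$$

## 3 Calibration theorems

Assumption 1 is in force throughout this section. If $\Gamma$ is finite and $\nu=1$, the sets of responses compatible with the various $a$ are nested. Hence there are level functions $\lambda_0,\lambda_1$ onto $\{0,\dots,r\}$ such that $(a,b)\in\Gamma$ exactly when $\lambda_0(a)\le\lambda_1(b)$. We call this a *nested model with $r$ inequalities*. If $r=0$, then $A=1$.

**Theorem 3.1.** *For a nested model with $r\ge1$ inequalities and any $\alpha\in(0,1)$,*
$$\sup P(A\le\alpha)=\alpha\sum_{j=0}^{r-1}\frac{\{\log(1/\alpha)\}^j}{j!}=P(\chi^2_{2r}\ge-2\log\alpha),$$
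*where the supremum is over all sample sizes and populations.*

Thus $A$ can be calibrated like a product of $r$ independent $p$-values. Without calibration, the cutoff $0.05$ has worst-case error $0.05$, $0.20$ and $0.42$ for $r=1,2,3$. The next theorem shows that no other finite model admits a calibration free of the sample size.

**Theorem 3.2.**

1. *Let $\Gamma$ be finite. For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$ and $|\Gamma|$, such that for all sample sizes and populations,*
$$P\{A\ge c\,h^{-(\nu-1)/2}\}\ge1-\varepsilon .$$
2. *Let $\nu\le n$. There is a population for which $A\le C_\nu h^{-(\nu-1)/2}$ under every assignment, where $C_\nu$ depends only on $\nu$.*

In particular, for a finite model, $A$ is a valid $p$-value at all sample sizes and populations if and only if the model is nested with $r\le1$.

The constant in part 1 depends on $|\Gamma|$, so that result says nothing about continuous outcomes. Our main theorem removes this dependence.

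**Theorem 3.3.** *Let $\Gamma$ be arbitrary, and let $\rho_0\le\rho\le1-\rho_0$ with $\rho_0>0$.*

1. *If $\nu<\infty$, then for every population,*
$$E\log(1/A)\le C\,\nu\log^5(e\nu)\,(\nu+\log n),$$
*where $C$ depends only on $\rho_0$.*
2. *If $\nu\ge n$, and in particular if $\nu=\infty$, there is a population for which $A=\binom n{n_1}^{-1}$ under every assignment. This is the smallest positive value that $A$ can take.*

Together with Theorem 3.2, this places the worst-case coefficient of $\log n$ between $(\nu-1)/2$ and $C\nu\log^5(e\nu)$ as $n\to\infty$.

The theorem also settles when the diagnostic can work. Suppose $\nu<\infty$, and reject the model when $\log(1/A)>t_n$, where $\log n\ll t_n\ll n$. By Markov's inequality, the false alarm probability tends to zero uniformly over populations. By (1), the power tends to one against any fixed violation of the form $f_0+f_1>1$. If $\nu=\infty$, every cutoff that rejects some positive value of $A$ has size one.

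## 4 Example 1: IV models

Under the exclusion restriction, $(d,y)$ and $(d',y')$ are compatible exactly when $d\ne d'$ or $y=y'$. If $Y$ has $L\ge2$ levels, then $\nu=L$. Indeed, never-takers with distinct outcomes form an induced matching. In any induced matching of size at least three, all responses share one treatment value, so its size is at most $L$.

Under monotonicity, $\Gamma$ is the partial order that places every untreated response below every treated one. For any partial order, $\nu$ is the largest size of an antichain. An antichain gives an induced matching of pairs $(a,a)$, and the first coordinates of an induced matching form an antichain. So again $\nu=L$.

### 4.1 Binary outcomes

Let $p_{dy}$ be Fisher's one-sided exact $p$-value for the instrumental inequality $q_0(d,y)\le1-q_1(d,1-y)$. It is computed from the $2\times2$ table used by Wang et al. (2017).

**Proposition 4.1.** *In the binary IV model without monotonicity, $A=p_{00}+p_{01}+p_{10}+p_{11}-3$.*

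By Theorem 3.2, the worst-case order is $h^{-1/2}$, with or without monotonicity. For a concrete case, suppose that nobody takes the treatment and that each arm has $k$ successes and $k$ failures. These data fit the model perfectly, yet
$$A=\binom{2k}{k}^2\Big/\binom{4k}{2k}.$$
For $n=200$, $2{,}000$ and $20{,}000$, this is approximately $0.112$, $0.036$ and $0.011$.

### 4.2 Continuous outcomes

Here $\nu=\infty$, and failure is not confined to extreme populations. Without ties, two units with the same treatment are never compatible. Let $\bar D_c$ be the treated fraction in arm $c$. Applying (1) to the treated units or to the untreated units gives
$$A\le\exp\{-h(\bar D_0+\bar D_1-1)^2\},$$
whether or not the instrument is valid.

## 5 Example 2: mediation analysis

Let $D=M$ be a binary mediator. With a randomized exposure and no further restriction, all pairs are compatible and $A=1$.

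The restriction $M_1\ge M_0$ gives a nested model with $r=1$, so $A$ is a valid $p$-value. The restriction $Y_{1,M_1}\ge Y_{0,M_0}$, with $L$ ordered outcome levels, gives a nested model with $r=L-1$. Comparing $-2\log A$ with $\chi^2_{2L-2}$ is then valid at every sample size.

Under both restrictions, $\Gamma$ is the coordinatewise order on pairs $(m,y)$, so $\nu=2$. For a fixed finite outcome space, the worst-case order is $h^{-1/2}$. For a real-valued outcome, Theorem 3.3 still gives $E\log(1/A)=O(\log n)$. Unlike the IV model, this model can be checked by its acceptance rate without discretizing the outcome.

## 6 Discussion

The meaning of a small acceptance rate depends on the model. Finite nested models have a fixed chi-square calibration. Other models with finite $\nu$ require a cutoff that shrinks with the sample size. When $\nu$ is infinite, no cutoff is uniformly valid.

Our results do not cover the quadratic independence constraints of Cui and Hannig (2025), or their second sampler, which also estimates $P(C=1)$. The constants in Theorems 3.2 and 3.3 are not explicit. We do not know whether the factor $\log^5(e\nu)$ can be removed.

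# Supplementary Material

For a vector $z$, write $z(X)=\sum_{u\in X}z_u$. Let $N(S)$ be the neighborhood of $S$ in $G$. Probabilities conditional on the data are denoted by $P^*$.

## A Proofs of Proposition 2.1, inequality (1), and Proposition 4.1

Let $Q_G\subset\mathbb R^U$ be the convex hull of $0$, the unit vectors $e_u$, and the vectors $e_i+e_j$ for edges $ij$ of $G$. We use the following theorem of Ohsugi and Tsuchiya (2020, Propositions 3.3 and 3.4), in the form given by Davis and Kohl (2022, Lemma 3.11, evaluated at $z=1$).

> For a bipartite graph $G$ on $n$ vertices, $n!\operatorname{vol}(Q_G)$ is the number of vertex subsets, including the empty set, whose induced subgraph has a perfect matching.

*Proof of Proposition 2.1.* We show that a draw is accepted exactly when $V^*\in Q_G$.

Suppose it is accepted. Draw $(a,b)$ from the distribution that witnesses acceptance. Select at most one unit of $I$, choosing each $i$ with $a_i=a$ with probability $V_i^*/q_0(a)$. Do the same in $J$. The indicator of the selected units is one of the points generating $Q_G$, and its mean is $V^*$.

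Conversely, write $V^*$ as a convex combination of these points. Replace each point by a pair in $\Gamma$ that agrees with the observed responses of its units. The resulting distribution witnesses acceptance.

The vector $V^*$ has constant density $n_0!\,n_1!$ on a product of two simplices containing $Q_G$. Hence $A=n!\operatorname{vol}(Q_G)/\binom n{n_1}$. Finally, $J'\mapsto J'\triangle J$ is a bijection from admissible sets to the subsets counted above. ∎

*Proof of (1).* Let $F$ consist of the given group in arm 0 and the units of arm 1 outside its given group. Every admissible $J'$ satisfies $|J'\cap F|\le|J\cap F|$. For uniform $J'$, the mean of $|J'\cap F|$ exceeds $|J\cap F|$ by $t=h(f_0+f_1-1)$. The inequality of Hoeffding (1963) gives $A\le\exp\{-2t^2/\min(n_0,n_1)\}$, and $\min(n_0,n_1)\le2h$. ∎

*Proof of Proposition 4.1.* Suppose $J'$ moves $k$ units in each direction. Let $k_{dy}$ count the moved arm-0 units with response $(d,y)$ together with the moved arm-1 units with response $(d,1-y)$. These are the only incompatibilities. By Hall's theorem, $J'$ is therefore inadmissible exactly when some $k_{dy}>k$.

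The four counts sum to $2k$, so these four events are disjoint. With $F$ as in the preceding proof, $k_{dy}\le k$ is the event $|J'\cap F|\le|J\cap F|$. Its probability is the hypergeometric tail $p_{dy}$. Thus $1-A=\sum_{d,y}(1-p_{dy})$. ∎

## B Proof of Theorem 3.1

Put $w_u=\lambda_0(a_u)$, so that $w_u\le\lambda_1(b_u)$. Define $X_j(J)=|\{u\in J:w_u\ge j\}|$.

Suppose $X_j(J')\le X_j(J)$ for $j=1,\dots,r$. Pairing $J'\setminus J$ with $J\setminus J'$ in order of $w$ then shows that $J'$ is admissible. Consequently,
$$A\ge H(X_1,\dots,X_r),\tag{B.1}$$
where $X_j=X_j(J)$ and $H$ is the joint distribution function of these variables. Equality holds if $w_u=\lambda_1(b_u)$ for all $u$.

The sequence $X_0=n_1,X_1,\dots,X_r$ is a Markov chain. Its transition distribution function $H_j(\cdot\mid x)$ is hypergeometric with $x$ draws, so it is nonincreasing in $x$. For any attainable $x_1,\dots,x_r$, it follows that
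$$P(X_j\le x_j\mid X_1\le x_1,\dots,X_{j-1}\le x_{j-1})\ge H_j(x_j\mid x_{j-1}).$$
Multiplying gives $A\ge\prod_jH_j(X_j\mid X_{j-1})$.

The randomized form of the transformation of Rosenblatt (1952) supplies independent uniform variables $W_j\le H_j(X_j\mid X_{j-1})$. Hence $A\ge\prod_jW_j$, which proves the upper bound.

For sharpness, take $n_0=n_1\to\infty$ and populations with equality in (B.1). Let the fraction of units with $w_u\ge j$ tend to $\theta^j$, where $0<\theta<1$. The standardized vector $(X_j)$ converges to a Gaussian vector $Z_\theta$ with correlations
$$\{\theta^{k-j}(1-\theta^j)/(1-\theta^k)\}^{1/2},\qquad j<k .$$
Its distribution function $\Phi_\theta$ is continuous, so the distribution functions converge uniformly and $A$ converges in law to $\Phi_\theta(Z_\theta)$. As $\theta\to0$, the correlations vanish. The law of $\Phi_\theta(Z_\theta)$ then tends to that of a product of $r$ independent uniforms. ∎

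## C Proof of Theorem 3.2

Let $\eta\in\{0,1\}^U$ have independent Bernoulli$(\rho)$ coordinates, and identify it with a subset of $U$. By Proposition 2.1 and Stirling's formula,
$$A=\frac{P^*(\eta\text{ is admissible})}{P^*(|\eta|=n_1)},\qquad P^*(|\eta|=n_1)\asymp h^{-1/2}.\tag{C.1}$$

Write $\operatorname{bin}(k;m,\rho)$ for the binomial probability, and let $\sigma^2=m\rho(1-\rho)$. If $0\le k\le m$ and $|k-m\rho|\le M\sigma$, then
$$\operatorname{bin}(k;m,\rho)\ge c(M)/(1+\sigma).\tag{C.2}$$
Indeed, bounding Kullback–Leibler divergence by chi-square divergence gives $\operatorname{bin}(k;m,\rho)\ge e^{-M^2}\operatorname{bin}(k;m,k/m)$. The last factor is the modal probability of a law with variance at most $\sigma^2+M\sigma$. Chebyshev's inequality now gives (C.2).

*Proof of part 1.* Put $g=|\Gamma|$, and call each pair $t=(a^t,b^t)$ present in the population a *type*. Let $m_t$ be its count, let $m_{1t}$ be its count in $J$, and put $\sigma_t^2=m_t\rho(1-\rho)\le h$.

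The variance of $m_{1t}$ is at most $\sigma_t^2$. With $M=\sqrt{g/\varepsilon}$, we therefore have $|m_{1t}-\rho m_t|\le M\sigma_t$ for all $t$ with probability at least $1-\varepsilon$. Fix such an assignment. All constants below depend only on $g$ and $\varepsilon$.

Call a type *large* if $\sigma_t\ge\sigma_0$, where $\sigma_0\ge2(M+g)$ is a sufficiently large constant. Number the large types so that $\sigma_1\ge\dots\ge\sigma_L$. For distinct types, draw an arc $s\to t$ when $(a^s,b^t)\in\Gamma$.

Let $\kappa_t$ be the number of connected components on the first $t$ types, ignoring directions, and put $\kappa_0=0$. One type from each component gives an induced matching, so $\kappa_t\le\nu$.

Build a forest by adding the large types in order. When $t$ is added, join it by one arc to each earlier component that it touches. This adds $1+\kappa_{t-1}-\kappa_t$ arcs. Give each of them an integer load in $[0,\sigma_t]$. The number of possible loadings is at least
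$$\prod_{t\le L}\sigma_t^{\,1+\kappa_{t-1}-\kappa_t}.$$
For a loading, let $o_t$ and $i_t$ be the total loads leaving and entering $t$. Both are at most $g\sigma_t$, and both are zero for types that are not large.

Let $S_t$ and $R_t$ count the units of type $t$ in $\eta\setminus J$ and $J\setminus\eta$. Consider the event
$$S_t-R_t=o_t-i_t\quad\text{and}\quad S_t\ge o_t\qquad\text{for every type }t.\tag{C.3}$$
On this event $\eta$ is admissible: pair units along the arcs according to the loads, and pair the rest within types. Different loadings give disjoint events, because a flow on a forest is determined by its net outflows.

The conditions in (C.3) are independent across types, and $m_{1t}+S_t-R_t$ is binomial$(m_t,\rho)$. For a type that is not large, (C.2) bounds the probability below by a constant.

For a large type, the required binomial count lies within $(M+g)\sigma_t\le\sigma_t^2$ of $\rho m_t$, and hence in $[0,m_t]$. So the equality in (C.3) has probability at least $c/\sigma_t$. Also, $S_t$ has mean at least $\sigma_t^2-M\sigma_t$ and variance at most $\sigma_t^2$. Thus $P^*(S_t<o_t)\le4/\sigma_t^2\le c/(2\sigma_t)$ when $\sigma_0$ is large enough.

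Summing over loadings, and setting $\sigma_{L+1}=1$, we obtain
$$P^*(\eta\text{ is admissible})\ge c\prod_{t\le L}\sigma_t^{\kappa_{t-1}-\kappa_t}
=c\prod_{t\le L}\Big(\frac{\sigma_{t+1}}{\sigma_t}\Big)^{\kappa_t}\ge c\,\sigma_1^{-\nu}\ge c'h^{-\nu/2}.$$
The final bound also holds when $L=0$, since $h\ge1/2$. Now apply (C.1). ∎

*Proof of part 2.* Divide the units among the types of an induced matching of size $\nu$, with $m_t\ge n/(2\nu)$ for each type. A set $J'$ is admissible exactly when it has the same type counts as $J$. The numerator in (C.1) is therefore
$$\prod_t\operatorname{bin}(m_{1t};m_t,\rho)\le\prod_t\frac{C}{\sigma_t}\le C_\nu h^{-\nu/2}.\qquad∎$$

## D Proof of Theorem 3.3

For part 2, give the $n$ units distinct types from an induced matching. Then only $J'=J$ is admissible. Since $J$ is admissible for every data set, this gives the smallest positive value of $A$.

We turn to part 1. Put $\ell=\log(e\nu)$. Constants depend only on $\rho_0$, and $\|\cdot\|$ is the Euclidean norm. We first find a fractional admissible assignment close to $\rho\mathbf 1$. We then round it in stages.

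### D.1 Preliminary facts

**Neighborhoods.** Consider a bipartite graph with induced matching number at most $\nu$. The neighborhood of any set of vertices on one side equals the neighborhood of at most $\nu$ of its members. Indeed, in a minimal such subset each member has a private neighbor, which gives an induced matching (Belmonte and Vatshelle, 2013). These neighborhoods also have VC dimension at most $\nu$, since picking out each point of a shattered set gives an induced matching.

**The matroid.** The admissible sets are the transversals of the family $(\{j\}\cup N(j))_{j\in J}$, so they are the bases of a matroid. Let $\operatorname{rk}$ be its rank function. By Edmonds (1970), the convex hull of their indicators is
$$\mathcal P=\{z:\ z(U)=n_1,\ z(X)\le\operatorname{rk}(X)\text{ for all }X\subset U\}.$$

Call $F\subset U$ *closed* if $N(F\cap I)\subset F$. Unions and intersections of closed sets are closed. König's theorem gives
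$$\operatorname{rk}(X)=\min_{F\text{ closed}}\{|F\cap J|+|X\setminus F|\}.\tag{D.1}$$
Removing a unit of $J$ from $F$, or adding a unit of $I$, cannot increase this expression. So the minimum is attained in
$$\mathcal Z=\{F:\ F\cap J=N(F\cap I),\ \ I\setminus F=N(J\setminus F)\}.$$
This family has VC dimension at most $2\nu$.

Define the slack $s_z(F)=|F\cap J|-z(F)$. It is nonnegative when $z\in\mathcal P$ and $F$ is closed. By (D.1),
$$z(X)-\operatorname{rk}(X)=\max_{F\in\mathcal Z}\{-s_z(F)-z(F\setminus X)-(\mathbf 1-z)(X\setminus F)\}.\tag{D.2}$$
Suppose $z(U)=n_1$. Interchanging the arms and replacing $(z,F,X)$ by $(\mathbf 1-z,U\setminus F,U\setminus X)$ then preserves both $s_z(F)$ and (D.2). We call this *arm symmetry*.

**A maximal inequality.** Call a random vector $\xi$ *sub-Gaussian* if $P(|\xi(X)|>t)\le2\exp\{-t^2/(4|X|)\}$ for all nonempty $X$ and all $t>0$. Let $\mathcal H$ be a family of VC dimension at most $d\geq1$ on $m$ points. Then, for $1\le k\le m$,
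$$E\max_{H\in\mathcal H,\,|H|\le k}\xi(H)^2\le Cdk\log(em/k).\tag{D.3}$$
This follows from Dudley's entropy bound for the metric $|H\triangle H'|^{1/2}$ and Haussler's bound $Cd\log(em/t^2)$ on the log covering number at radius $t\le\sqrt m$. See van der Vaart and Wellner (1996, Corollary 2.2.5 and Theorem 2.6.4).

For $B\subset U$, put $\mu_B(X)=\min(|X\cap B|,|B\setminus X|)$.

**Lemma D.1.** *Let $z(U)=n_1$. Let $\varphi$ be concave and nondecreasing with $\varphi(0)=0$. Suppose that $z(X)-\operatorname{rk}(X)\le\varphi(\mu_B(X))$ for all $X$. Then there is $w$ supported on $B$ such that $z-w\in\mathcal P$ and the $k$th largest $|w_u|$ is at most $2\varphi(k)/k$.*

*Proof.* The sandwich theorem of Frank (1982) says that if a supermodular function is at most a submodular function, and both vanish at $\emptyset$, then an additive function lies between them. It gives $w$ with
$$z(X)-\operatorname{rk}(X)\le w(X)\le\varphi(\mu_B(X)).$$
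Taking $X=U$ shows that $w(U)=0$, so $z-w\in\mathcal P$. Taking complements gives $|w(X)|\le\varphi(\mu_B(X))$. In particular, $w$ vanishes outside $B$. Applying this bound separately to the positive and negative entries shows that the $k$ largest $|w_u|$ sum to at most $2\varphi(k)$. ∎

### D.2 A nearby fractional assignment

**Lemma D.2.** *Under Assumption 1, $E\min_{z\in\mathcal P}\|z-\rho\mathbf 1\|^2\le C\nu\ell\log n$.*

*Proof.* For $S\subset U$, let
$$W(S)=\{v\in U:(a_u,b_v)\in\Gamma\text{ for some }u\in S\}.$$
These sets do not depend on $J$, and they have VC dimension at most $\nu$. The union of all such sets of size at most $k$ is already the union of at most $\nu$ of them. It therefore has at most $\nu k$ points.

By Hoeffding's inequality, $\xi=\rho\mathbf 1-\mathbf 1_J$ is sub-Gaussian. Let $M(k)$ be the maximum of $|\xi(W(S))|$ over sets with $|W(S)|\le k$. Applying (D.3) on the union just described gives $EM(k)^2\le C\nu\ell k$.

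Let $|X|\le k$. Choose $F\in\mathcal Z$ attaining (D.1), and put $W=W(F\cap I)$. Then $W\cap J=F\cap J$. Also $F\cap I\subset W$, because each unit's own pair is compatible. Hence
$$\rho|X|-\operatorname{rk}(X)\le\rho\min(k,|W|)-|W\cap J|\le\frac{k\,\xi(W)}{\max(k,|W|)}\le\sum_{i\ge0}2^{1-i}M(2^ik).$$
The last expression has root mean square at most $C\sqrt{\nu\ell k}$. Arm symmetry gives the same bound when $|U\setminus X|\le k$.

Let $g_j\ge0$ be the maximum of $\rho|X|-\operatorname{rk}(X)$ over sets with $\mu_U(X)<2^{j+1}$. We have shown that $Eg_j^2\le C\nu\ell2^j$. Lemma D.1 applies with $z=\rho\mathbf 1$, $B=U$ and
$$\varphi(k)=\sum_{0\le j\le\log_2n}g_j\min(k2^{-j},1).$$
Minkowski's inequality gives $E\varphi(k)^2\le C\nu\ell k$. Therefore
$$E\|w\|^2\le\sum_{k\le n}\frac{4E\varphi(k)^2}{k^2}\le C\nu\ell\log n.\qquad∎$$

### D.3 Rounding in stages

Part 1 of the theorem follows from Lemma D.2 and the next lemma, which holds for every data set.

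**Lemma D.3.** *For every $z^0\in\mathcal P$,*
$$\log(1/A)\le C\{\|z^0-\rho\mathbf 1\|^2+\nu\ell^5\log n+\nu^2\ell^2\}.$$

*Proof.* By (C.1), $A\ge P^*(\eta\text{ is admissible})$. We reveal $\eta$ in batches, maintaining a point $z\in\mathcal P$ that agrees with all revealed coordinates. We also maintain a set $B$ of unrevealed *free* units on which $\delta\le z_u\le1-\delta$, where $\delta=\rho_0/3$. Initially,
$$z=z^0,\qquad B=\{u:|z_u^0-\rho|\le\delta\}.$$

At a given stage, put $m=|B|$ and $k_0=\delta m/(8\nu)$. Let $K=C_1\sqrt\nu\,\ell$. We continue while $k_0\ge C_2K^2$. The constant $C_1$ is chosen large first, and then $C_2$.

Let $\mathcal H$ consist of $B$ and the sets $F\cap B$ and $B\setminus F$ for $F\in\mathcal Z$. Summing (D.3) over the $O(\ell)$ dyadic sizes between $k_0$ and $m$ gives
$$E\max_{H\in\mathcal H}\frac{\xi(H)^2}{\max(|H|,k_0)}\le C\nu\ell^2$$
for every sub-Gaussian $\xi$. Hence, with probability at least $3/4$,
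$$|\xi(H)|\le K\sqrt{\max(|H|,k_0)}\qquad\text{for all }H\in\mathcal H.\tag{D.4}$$

*Step 1: protect nearly tight constraints with few free units.* Let $F^*$ be the union of all $F\in\mathcal Z$ with $|F\cap B|\le k_0$ and $s_z(F)\le k_0$. By the neighborhood property, some union $F'$ of at most $\nu$ of these sets satisfies $F'\cap J=F^*\cap J$.

Slack is additive and is nonnegative on closed sets, so it is subadditive under their unions. Thus $s_z(F')\le\nu k_0$, and
$$z(F^*\setminus F')=s_z(F')-s_z(F^*)\le\nu k_0 .$$
It follows that $|F^*\cap B|\le\nu k_0(1+1/\delta)\le m/4$.

By arm symmetry, the sets $B\setminus F$ with $F\in\mathcal Z$, $|B\setminus F|\le k_0$ and $s_z(F)\le k_0$ also cover at most $m/4$ units. Remove both unions from $B$, and call the remainder $B^\circ$. Then $|B^\circ|\ge m/2$.

*Step 2: choose a batch.* For a uniformly random subset $R\subset B^\circ$, the vector $\mathbf 1_R-\frac12\mathbf 1_{B^\circ}$ is sub-Gaussian. Fix an $R$ for which it satisfies (D.4), and put $B'=B\setminus R$. Since $K\le\sqrt{k_0}/8$, both $R$ and $B^\circ\setminus R$ have at least $m/8$ units. For the same reason,
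$$\mu_{B'}(F)\ge\mu_B(F)/4\qquad\text{if }F\in\mathcal Z\text{ and }\mu_B(F)>k_0.\tag{D.5}$$

*Step 3: reveal the batch.* Put $\zeta_u=\eta_u-z_u$ on $R$. On $B^\circ\setminus R$, give $\zeta$ the constant value that makes $\zeta(U)=0$. Set $\zeta=0$ elsewhere. Call the stage *successful* if $\zeta$ satisfies (D.4) and $|\zeta(R)|\le\sqrt m$. On success, the constant value has magnitude at most $8/\sqrt m\le1$.

Suppose for the moment that the $\eta_u$, $u\in R$, were independent Bernoulli$(z_u)$. In $\zeta(X)$, the squared coefficients of the variables $\eta_u-z_u$ sum to at most $8|X|$. So $\zeta$ would be sub-Gaussian. By (D.4) and Chebyshev's inequality, success would have probability at least $1/2$.

The likelihood ratio of this law to the actual Bernoulli$(\rho)$ law has second moment $\prod_{u\in R}[1+(z_u-\rho)^2/\{\rho(1-\rho)\}]$. The Cauchy–Schwarz inequality therefore gives
$$P^*(\text{success}\mid\text{past})\ge\tfrac14\exp\Big\{-C\sum_{u\in R}(z_u-\rho)^2\Big\}.\tag{D.6}$$

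*Step 4: restore feasibility.* After a success, put $z'=z+\zeta$. For $F\in\mathcal Z$, we have $-s_{z'}(F)=\zeta(F)-s_z(F)$. There are two cases.

- If $\mu_B(F)\le k_0$, then either $s_z(F)>k_0\ge|\zeta(F)|$, or Step 1 ensures that $\zeta(F)=0$. In both cases $-s_{z'}(F)\le0$.
- If $\mu_B(F)>k_0$, then (D.4) and (D.5) give $-s_{z'}(F)\le2K\sqrt{\mu_{B'}(F)}$ and $\mu_{B'}(F)\ge k_0/4$.

Thus $-s_{z'}(F)\le\varphi(\mu_{B'}(F))$ for all $F\in\mathcal Z$, where
$$\varphi(k)=4K\min(\sqrt k,\ k/\sqrt{k_0}).$$
This function is concave, with Lipschitz constant $4K/\sqrt{k_0}\le\delta$.

We check below that $\delta\le z'_u\le1-\delta$ on $B'$. Given this, (D.2) yields, for every $X$,
$$z'(X)-\operatorname{rk}(X)\le\max_{F\in\mathcal Z}\{\varphi(\mu_{B'}(F))-\delta|(F\triangle X)\cap B'|\}\le\varphi(\mu_{B'}(X)).$$
Lemma D.1 supplies $w$ supported on $B'$ with $z'-w\in\mathcal P$. We continue with this point and the free set $B'$.

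The $k$th largest $|w_u|$ is at most $8K/\sqrt{\max(k,k_0)}$. Hence the restrictions of $\zeta$ and $w$ to $B'$ both satisfy
$$\|\cdot\|_\infty\le CK/\sqrt{k_0},\qquad\|\cdot\|\le CK\sqrt\ell.\tag{D.7}$$
The values of $k_0$ shrink by a factor of at most $7/8$ per stage, and each is at least $C_2K^2$. So the changes to any coordinate, while it remains free, total at most $C/\sqrt{C_2}\le\delta$. By induction, free coordinates stay within $2\delta$ of $\rho$, including at the intermediate points $z'$. This verifies the required range.

*Step 5: add up the costs.* Index the stages by $s$, with points $z^s$, free sets $B_s$ and batches $R_s$. There are $O(\log n)$ stages. By (D.7), the change made at a stage $t<s$ has Euclidean norm on $B_s$ at most
$$CK\min\{\sqrt\ell,\ \sqrt\nu\,(7/8)^{(s-t)/2}\}.$$
Summing over $t<s$ bounds the norm of $z^s-z^0$ on $B_s$ by $CK\ell^{3/2}$. The batches are disjoint, so along every successful history,
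$$\sum_s\sum_{u\in R_s}(z_u^s-\rho)^2\le2\|z^0-\rho\mathbf 1\|^2+C\nu\ell^5\log n.\tag{D.8}$$

When the procedure stops, at most $C\nu^2\ell^2$ units are free. At most $\delta^{-2}\|z^0-\rho\mathbf 1\|^2$ units were never free. These are all the unrevealed units.

The final $z$ is a convex combination of indicators of admissible sets. Each indicator in this combination agrees with $z$ wherever $z$ is 0 or 1, and hence with every revealed coordinate. Fix one of them. Each unrevealed coordinate of $\eta$ agrees with it independently, with probability at least $\rho_0$.

These bounds hold along every successful history. Backward induction over the stages, using (D.6) and (D.8), now gives
$$P^*(\eta\text{ is admissible})\ge\exp\big[-C\{\|z^0-\rho\mathbf 1\|^2+\nu\ell^5\log n+\nu^2\ell^2\}\big].\qquad∎$$
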